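# What If the Discriminator Is Too Rich? The Rate of Adversarial Estimation with a ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial estimator of Kaji, Manresa, and Pouliot attains the parametric rate when its discriminator satisfies an orthogonality condition, and their recommended discriminator is a neural network. We ask what it costs that the network chooses where to put its units. Consider a correctly specified location model, common simulation shocks, and a one-hidden-layer ReLU discriminator of width $K$ trained to optimality. We show that the estimation error is of order $K^{1/4}/\sqrt n$, from above and below up to logarithms, for every $K$ between a power of $\log n$ and $n^{2/3}$. Orthogonality and the parametric rate therefore fail already at polylogarithmic width, and they fail when the discriminator converges faster than $n^{-1/4}$. In the logistic model with $K\le n^{2/5}$, two more evaluations of the same loss restore the oracle limit distribution.

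## 1. Introduction

Adversarial estimation selects the structural parameter whose simulated data are hardest to tell from the actual data. Building on Goodfellow et al. (2014), Kaji, Manresa, and Pouliot (2023, henceforth KMP) show that it can match maximum likelihood without evaluating a likelihood. Their theorems assume *orthogonality*: near the truth, the estimated and oracle losses differ by a constant, up to $o_P(1/n)$. They verify this for logistic discriminators. For neural networks, they give conditions for a rate faster than $n^{-1/4}$ and caution that the rate alone does not deliver orthogonality. They also ask what happens when the discriminator is not rich enough.

This paper asks the opposite question. At the true parameter the two samples have the same distribution, so the network has only noise to fit. Does the way it fits that noise matter to the generator?

It determines the rate of convergence. In a class of location models that includes KMP's leading illustration, a ReLU discriminator of width $K$ gives

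$$|\hat\theta-\theta_0|=\frac{K^{1/4}}{\sqrt n}\,(\log n)^{O(1)}$$

with probability tending to one. The lower bound holds at a fixed true parameter. It does not come from bias, misspecification, a nonsmooth simulator, or redrawn shocks.

Limit distributions for GAN parameters are available for fixed, identified parametric discriminators (Biau et al., 2020; Shen, Chen, and Zhang, 2022), and for sieves under high-level conditions (KMP; Metzger, 2022). Meitz (2021) treats fixed models with multiple solutions. Separately, likelihood ratios are known to diverge when units are unidentified under the null (Hartigan, 1985). Fukumizu (2003) gives a $\log n$ lower bound for redundant neural networks. Those results concern the level of the loss at one parameter value, and the level does not affect the generator. What matters is how the fit varies with $\theta$. To our knowledge, its effect on the rate has not been determined before.

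Section 2 sets up the estimator. Section 3 explains the mechanism informally. Section 4 states the results. The Appendix proves them from supporting lemmas, which are proved in the Supplement.

## 2. Adversarial Estimation Framework

We observe $X_1,\dots,X_n$ i.i.d. from $p_{\theta_0}$, where $p_\theta=p(\cdot-\theta)$. Independently, we draw shocks $Z_1,\dots,Z_n$ i.i.d. from $p$, once, and set $X_{i,\theta}=\theta+Z_i$. The two samples have equal size, as in KMP's baseline simulations. The loss is

$$\mathbb M_\theta(D)=\frac1n\sum_{i=1}^n\log D(X_i)+\frac1n\sum_{i=1}^n\log(1-D(X_{i,\theta})).$$

The trained discriminator $\hat D_\theta$ maximizes $\mathbb M_\theta$ over a class $\mathcal D_n$. The adversarial estimator $\hat\theta$ minimizes $\mathbb M_\theta(\hat D_\theta)$ over $\Theta$. The oracle discriminator is $D_\theta=p_{\theta_0}/(p_{\theta_0}+p_\theta)$. We write $\Lambda$ for the logistic cdf.

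## 3. Illustration with the Logistic Location Model

This section is heuristic. Let $p=\Lambda(1-\Lambda)$. Up to a constant, $n$ times the oracle loss is close to the parabola $n(\theta-\bar\theta)^2/12$, where $\sqrt n(\bar\theta-\theta_0)\leadsto N(0,6)$.

Now sort the pooled sample. It contains about $n2^{-R}$ runs of $R$ consecutive actual observations. Three ReLU units can put a spike over such a run and gain $R\log2$. A network with $K$ units picks about $K/3$ runs of length $\log_2(n/K)$. Its total gain is about $(K/3)\log(n/K)$, with fluctuations of order $\sqrt K$.

These fluctuations would be harmless if they were the same for all $\theta$, and common shocks are meant to ensure that. But moving $\theta$ by a multiple of $(\log n)/n$ slides one sample past the other and replaces the runs with new ones. The generator thus sees a parabola plus rapidly varying noise of size $\sqrt K$, much as in Derrida's (1981) random energy model. It picks the luckiest point in the region $n(\theta-\theta_0)^2\lesssim\sqrt K$.

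## 4. Statistical Properties

### 4.1 Rate of Convergence

The first assumption covers the logistic and Laplace models.

**Assumption 1** (Location model). The function $\log p$ is concave and 1-Lipschitz on $\mathbb R$. The set $\Theta$ is a compact interval with $\theta_0$ in its interior.

The weights of the network may be unrestricted or polynomially bounded.

**Assumption 2** (Neural network discriminator). $\mathcal D_n$ consists of the functions $\Lambda(f)$ with
$$f(x)=c_0+\sum_{k=1}^Kc_k\max(w_kx+b_k,0)$$
and all $|c_k|,|w_k|,|b_k|\le\alpha_n$, where $n^8\le\alpha_n\le\infty$.

Neither optimization has to be exact.

**Assumption 3** (Approximate optimization). Every $\hat D_\theta$, and $\hat\theta$, attains the respective optimum to within $K^{1/4}/n$.

**Theorem 1** (Rate of convergence of generator). *There are absolute constants $\kappa_0\ge1$ and $\kappa_1\ge20\kappa_0$ such that, if Assumptions 1–3 hold and $(\log n)^{\kappa_1}\le K\le n^{2/3}$, then*

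$$\Pr\left((\log n)^{-\kappa_0}\frac{K^{1/4}}{\sqrt n}\le|\hat\theta-\theta_0|\le(\log n)^{\kappa_0}\frac{K^{1/4}}{\sqrt n}\right)\to1.$$

*In particular, $\sqrt n\,|\hat\theta-\theta_0|\to\infty$ in probability.*

### 4.2 On the Orthogonality Assumption

The discriminator itself converges well. KMP measure its error by

$$d_\theta(D,D_\theta)^2=\int\Big[(\sqrt D-\sqrt{D_\theta})^2+(\sqrt{1-D}-\sqrt{1-D_\theta})^2\Big](p_{\theta_0}+p_\theta).$$

The next bound follows from standard sieve arguments (Wong and Shen, 1995; KMP, Section S.2). We record it because we need uniformity in $\theta$.

**Proposition 2** (Rate of convergence of discriminator). *Under the conditions of Theorem 1 with $\alpha_n=n^8$, there is a constant $C$ such that, with probability tending to one, for all $\theta\in\Theta$,*

$$d_\theta(\hat D_\theta,D_\theta)^2+|\mathbb M_\theta(\hat D_\theta)-\mathbb M_\theta(D_\theta)|\le C\left[\frac{K\log n}{n}+\frac{(\theta-\theta_0)^2}{K^2}\right].$$

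For example, take $K\asymp n^{1/3}$. Up to logarithms, the discriminator's error is at most $n^{-1/3}$ uniformly in $\theta$, while the generator converges at exactly $n^{-5/12}$. This does not contradict KMP's theorems. It shows that their Assumption 3 fails here, since that assumption requires the negative part of the following quantity to vanish.

**Corollary 3** (Failure of orthogonality). *Under the conditions of Theorem 1 with logistic $p$, in probability,*

$$n\big\{[\mathbb M_{\hat\theta}(\hat D_{\hat\theta})-\mathbb M_{\theta_0}(\hat D_{\theta_0})]-[\mathbb M_{\hat\theta}(D_{\hat\theta})-\mathbb M_{\theta_0}(D_{\theta_0})]\big\}\to-\infty.$$

### 4.3 What If the Loss Is Interpolated?

The loss still contains the information that its minimizer discards. Let $\Delta=K^{11/10}/\sqrt n$. Let $M_-,M_0,M_+$ be the values of $\mathbb M_\theta(\hat D_\theta)$ at $\hat\theta-\Delta$, $\hat\theta$, $\hat\theta+\Delta$. The parabola through them has its vertex at

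$$\tilde\theta=\hat\theta-\frac\Delta2\,\frac{M_+-M_-}{M_+-2M_0+M_-}.$$

Quadratic fitting is Le Cam's device (Le Cam and Yang, 2000). Hong, Mahajan, and Nekipelov (2015) study wide numerical steps for rough criteria.

**Theorem 4** (Recovery of the oracle distribution). *Under the conditions of Proposition 2 with logistic $p$ and $K\le n^{2/5}$, $\sqrt n(\tilde\theta-\theta_0)\leadsto N(0,6)$.*

The variance is twice the inverse Fisher information, which is KMP's limit for equal sample sizes.

### 4.4 Scope

Theorem 1 concerns scalar observations, equal sample sizes, shallow ReLU networks, and nearly global maximization. It does not cover deep or sigmoid networks, including KMP's hierarchical sieve. Nor does it cover training that is regularized or stopped early. We have not optimized the powers of $\log n$.

## Appendix

**Notation.** Set $\theta_0=0$. This loses nothing, because the weight bound is the only ingredient that is not translation invariant, and we use it only on the event that all data lie in $[-n,n]$. Put

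$$\ell=\log n,\qquad r_n=K^{1/4}/\sqrt n,\qquad e(\rho)=K^{1/4}(1+\sqrt n\,|\rho|).$$

Since $K\le n^{2/3}$, we have $K|\rho|\le e(\rho)$.

Write $x\preceq y$ if $x\le\ell^Cy$ for large $n$, with an absolute exponent $C$. Write $x=\tilde O(y)$ if $|x|\preceq y$. Multiplicative constants may depend on $p$ and $\Theta$. The exponent $\kappa_1$ is chosen last.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/n$, uniformly in the deterministic parameters involved. This property survives polynomially many intersections, and conditioning on events of probability at least $n^{-C}$. Our variables are bounded by polynomials in $n$ and Poisson counts, so their w.o.p. bounds also hold in $L^2$.

A *sample* $\omega$ is a finite set of points $(u,y)$, with $y=1$ for actual and $y=-1$ for simulated observations. Let $\psi=\log(2\Lambda)$, which is 1-Lipschitz and at most $\log2$. With $\tau=\tanh(f/2)$,

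$$\begin{gathered}\psi(yf)=\log(1+y\tau)=\tfrac12yf-\log\cosh(f/2),\\ \psi(y(f+g))\ge\psi(yf)+\tfrac12g(y-\tau)-\tfrac18g^2.\end{gathered}\tag{1}$$

Let $\mathcal F_k$ be the continuous piecewise linear functions with at most $k$ knots. Define the gain, its maximum, and its penalized maximum by

$$L(f;\omega)=\sum_{\omega}\psi(yf(u)),\qquad Q_k(\omega)=\sup_{f\in\mathcal F_k}L(f;\omega),\qquad F_\lambda(\omega)=\max_k\,[Q_k(\omega)-\lambda k].$$

Adding a narrow *hat*, which has three knots, changes $f$ at one sample location only. Two knots splice two functions between adjacent locations. Hence, if an interval $I$ is split into intervals $I'$ and $I''$,

$$0\le F_\lambda(\omega\cap I')+F_\lambda(\omega\cap I'')-F_\lambda(\omega\cap I)\le2\lambda.\tag{2}$$

Let $\nu$ be the measure with density $np$, and let $\|t\|_I^2=\int_It^2\,d\nu$. A random sample is *$\rho$-balanced* if its two label classes are independent Poisson processes with intensities $(1+a_\pm)\nu$, where the $a_\pm$ are continuous and $\sup|a_\pm|+\mathrm{TV}(a_\pm)\le\rho\le1/2$. Here TV is total variation. The *signal* of such a sample is the number $\chi=\frac14\int(a_+-a_-)^2d\nu$.

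Let $\omega^n_\theta$ be the pooled sample of Section 2. Extend $(X_i)$ and $(Z_i)$ to infinite sequences. Let $\omega_\theta$ use their first $N_+$ and $N_-$ terms, where $N_\pm$ are independent Poisson$(n)$ variables. By Assumption 1, $p_\theta/p$ is monotone with values in $[e^{-|\theta|},e^{|\theta|}]$. So $\omega_\theta$ is $4|\theta|$-balanced for small $\theta$.

Finally, let $\hat Q(\theta)=n[\mathbb M_\theta(\hat D_\theta)+2\log2]$ and $\Gamma=n^{-8}\mathbb Z$. Let $\theta_1=\sqrt{\ell GK/n}$, where $G$ is the power of $\ell$ in Lemma S.2.

**Proof of Theorem 1.** By Lemmas S.1 and S.3(iii), with probability tending to one,

$$|\hat Q(\theta)-Q_K(\omega_{\theta'})|\preceq e(\theta')\quad\text{whenever }\theta'\in\Gamma,\ |\theta'|\le\theta_1,\ |\theta-\theta'|\le n^{-8}.\tag{3}$$

*Step 1: Upper bound.* Let $V=\#\{i:X_i\le0\}-\#\{i:Z_i+\theta\le0\}$. By monotonicity in $\theta$ and Chebyshev's inequality, with probability tending to one, $|V|\ge cn\theta_1$ for all $|\theta|\ge\theta_1/2$. Take a function equal to $V/n$ at the nonpositive data and $0$ at the others. By (1), $Q_2(\omega_\theta^n)\ge V^2/(4n)\ge c'\ell GK$. Meanwhile $\hat Q(0)\le(K+1)G$ w.o.p., by Lemma S.2 conditioned on $N_\pm=n$. Lemma S.1 then gives $|\hat\theta|<\theta_1/2$ with probability tending to one.

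For $\theta\in\Gamma$ with $|\theta|\le\theta_1$, couple $\omega_\theta$ to a $0$-balanced sample. Lemmas S.3(ii) and S.5 give a deterministic $q_n$, not depending on $\theta$, such that w.o.p.

$$Q_K(\omega_\theta)=q_n+\chi_\theta+\tilde O(\sqrt K+e(\theta)).$$

The signal satisfies $\chi_\theta\ge\frac n4(\int|p_\theta-p|)^2\ge cn\theta^2$. By (3) and Assumption 3, $n\hat\theta^2\preceq\sqrt K+K^{1/4}\sqrt n|\hat\theta|$. Hence $|\hat\theta|\preceq r_n$.

*Step 2: An accurate estimator forces many near ties.* Let $B=\lceil\ell^A\rceil$, with $A$ to be chosen, and take $\kappa_1$ large enough that $K\ge B^4$. No exponent hidden in $\preceq$ below depends on $A$. Let $\bar\rho=r_n/B^2$, and let $r$ be the largest point of $\Gamma$ below $\bar\rho/(4B)$. Define the windows

$$W_s=\{\theta\in\Gamma:|\theta-3rs|\le r\}\subset[-\bar\rho,\bar\rho],\qquad s=-B,\dots,B.$$

It suffices to show that $\beta_n=\Pr(|\hat\theta|\le r)\to0$.

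Write $Q(\theta)=Q_K(\omega_\theta)$. By (3), with probability at least $\beta_n-o(1)$, the minimum of $Q$ on $W_0$ is within $\tilde O(\sqrt K/B)$ of its minimum on all windows.

Fix $s\in\{1,\dots,B\}$. Replace the actual Poisson sample by a maximally coupled one with intensity $np_{3rs}$, keep the shocks, and call the new criterion $Q^s$. The process $Q^s(\cdot+3rs)$ has the law of $Q$. So, with probability at least $\beta_n-o(1)$, the minimum of $Q^s$ on $W_s$ is within $\tilde O(\sqrt K/B)$ of its minimum on $W_1\cup\dots\cup W_B$. By Lemma S.3(ii), w.o.p. on these windows,

$$|Q^s-Q|\preceq e(\bar\rho)+n\bar\rho^2\preceq\sqrt K/B.$$

Therefore, uniformly in $s$,

$$\Pr\Big(\min_{W_s}Q\le\min_{1\le t\le B}\min_{W_t}Q+\tilde O(\sqrt K/B)\Big)\ge\beta_n-o(1).\tag{4}$$

*Step 3: An additive representation.* Split $\mathbb R$ into intervals $I_1,\dots,I_B$ of equal $\nu$-mass. Remove a length $\bar\rho$ from each finite end of $I_b$ to get $I_b^-$. Let $\mathcal L$ be the grid of penalties in Lemma S.5, and put $\mathcal I_s=W_s\times\mathcal L$ for $1\le s\le B$.

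For $i=(\theta,\lambda)\in\bigcup_s\mathcal I_s$, the variable $F_{b,i}=F_\lambda(\omega_\theta\cap I_b^-)$ depends only on the observations and shocks that lie in $I_b$. Thus the vectors $(F_{b,i})_i$ are independent across $b$. By Lemma S.5(i), there is $T\preceq\sqrt{K/B}$ such that w.o.p. all $|F_{b,i}-\mathbb EF_{b,i}|\le T/2$. Truncate these differences at $\pm T/2$, recenter them, and call the result $h_{b,i}$. Define

$$H_i=\lambda K+\sum_b\mathbb EF_{b,i}+\sum_bh_{b,i},\qquad m_s=\min_{i\in\mathcal I_s}H_i.$$

Each removed gap has mass at most $n\bar\rho$, because $p\le1/2$. By (2) and Lemma S.5(i), w.o.p. and in $L^2$,

$$|H_i-\lambda K-F_\lambda(\omega_\theta)|\preceq B(1+K\bar\rho)\preceq\sqrt K/B.\tag{5}$$

Lemma S.5(ii) now gives $|m_s-\min_{W_s}Q|\preceq\sqrt K/B$ w.o.p. By (4), for some $\eta\preceq\sqrt K/B$, the fraction of indices $s$ with $m_s\le\min_tm_t+\eta$ has mean at least $\beta_n-o(1)$. Any two such indices satisfy $|m_s-m_t|\le\eta$. Jensen's inequality yields

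$$\beta_n^2-o(1)\le B^{-2}\sum_{s,t}\Pr(|m_s-m_t|\le\eta).\tag{6}$$

*Step 4: Near ties are rare.* Let $\delta^2=K\ell^{-C_4}/4$, with $C_4$ from Lemma S.6. For large $A$, the $L^2$ error in (5) is at most $\delta/2$. Distinct windows are at least $r\ge\ell^2/n$ apart. Hence, by Lemma S.6, for each $i$ at most $\ell^{C_4}$ of the sets $\mathcal I_t$ contain a $j$ with $\operatorname{Var}(H_i-H_j)<\delta^2$. Lemma S.7 bounds the right side of (6) by

$$\tilde O\left(\frac1B+\frac{(\eta+T)\,T\sqrt B}{K}\right)=\tilde O(B^{-1/2}).$$

This tends to zero for a large absolute $A$. ∎

**Proof of Proposition 2.** Let $f_\theta=\log(p/p_\theta)$ and $L_\theta=L(\cdot\,;\omega_\theta^n)$. For fixed $f$ and $\theta$, independence and $x\le e^{x-1}$ give

$$\mathbb E\exp\{\tfrac12[L_\theta(f)-L_\theta(f_\theta)]\}\le\exp\{-\tfrac n2d_\theta(\Lambda(f),D_\theta)^2\}.$$

Round $\theta$ and the weights to multiples of $n^{-20}$. This leaves $e^{O(K\ell)}$ possibilities. It changes the gains and $nd_\theta^2$ by $O(1)$ when the data lie in $[-n,n]$, since $p$ has exponential tails. By Markov's inequality and a union bound, with probability tending to one, all networks $f$ and all $\theta$ satisfy

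$$L_\theta(f)-L_\theta(f_\theta)+nd_\theta(\Lambda(f),D_\theta)^2\le CK\ell.$$

The function $f_\theta$ is monotone, 2-Lipschitz, and bounded by $|\theta|$. It therefore has an interpolant $g\in\mathcal F_{K-1}$ with uniform error $\epsilon\le C|\theta|/K$, and $g$ agrees on $[-n,n]$ with a network allowed by Assumption 2. By (1),

$$L_\theta(g)-L_\theta(f_\theta)\ge\tfrac12\sum(g-f_\theta)\big(y-\tanh(f_\theta/2)\big)-n\epsilon^2/4.$$

The sum has mean zero. By Hoeffding's inequality, the right side is at least $-\ell^2-2n\epsilon^2$ w.o.p. This extends to all $\theta$ by rounding. Combining the two bounds with Assumption 3 proves the claim. ∎

**Proof of Corollary 3 and Theorem 4.** Let $\phi(x,\theta)=\psi(\log p(x)-\log p(x-\theta))$, so that $L_\theta(f_\theta)=\sum_i[\phi(X_i,\theta)+\phi(Z_i,-\theta)]$. For logistic $p$, every $\theta$-derivative of $\phi$ is bounded. Also $\phi(x,0)=0$, $\partial_\theta\phi(x,0)=-\frac12\tanh(x/2)$, and $\mathbb E\,\partial_\theta^2\phi(X,0)=1/12$. The second derivatives are Lipschitz in $\theta$ and so form a Donsker class. Hence, uniformly in $\theta$,

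$$L_\theta(f_\theta)=nJ(\theta)-\frac{n\theta\bar\theta}6+O_P(\sqrt n\,\theta^2),\qquad\bar\theta=\frac3n\sum_i\Big[\tanh\frac{X_i}2-\tanh\frac{Z_i}2\Big].$$

Here $J$ is even, $J(0)=0$, and $J'(\theta)=\theta/6+O(|\theta|^3)$. Moreover, $\sqrt n\bar\theta\leadsto N(0,6)$.

By Theorem 1, $L_{\hat\theta}(f_{\hat\theta})=(1+o_P(1))n\hat\theta^2/12$, which is of larger order than $K^{1/4}$. Since $L_0(f_0)=0$ and $\hat Q(\hat\theta)-\hat Q(0)\le K^{1/4}$, Corollary 3 follows.

For Theorem 4, note that $\hat\theta=o_P(\Delta)$ and $\sqrt n\Delta^2\le K$. Proposition 2 gives $\hat Q(\theta)=nJ(\theta)-n\theta\bar\theta/6+O_P(K\ell)$ uniformly on $|\theta|\le2\Delta$. Thus

$$\begin{aligned}M_+-M_-&=\tfrac\Delta3\big[\hat\theta-\bar\theta+O(|\hat\theta|\Delta^2)\big]+O_P(K\ell/n),\\ M_+-2M_0+M_-&=\tfrac{\Delta^2}6\big[1+O(\Delta^2)\big]+O_P(K\ell/n).\end{aligned}$$

It follows that

$$\sqrt n(\tilde\theta-\bar\theta)=O_P\big(\ell^{\kappa_0}K^{1/4}(K^{11/5}/n+\ell K^{-6/5})+\ell K^{-1/10}\big)=o_P(1).\qquad∎$$

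## Supplement

### S.1 Stability of the Loss

The first lemma shows that polynomially large weights are as good as unrestricted ones. It also lets us discretize $\theta$.

**Lemma S.1** (Bounded slopes). *With probability tending to one, for all $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le n^{-8}$,*

$$Q_{K-7}(\omega_{\theta'}^n)-4-K^{1/4}\le\hat Q(\theta)\le Q_{K+6}(\omega_{\theta'}^n)+4.$$

*Proof.* With probability tending to one, all data lie in $[-n,n]$ and the $n^2$ differences $X_i-Z_j$ are $2n^{-5}$-separated. Then, for every $\theta$, at most one pair of points of $\omega_\theta^n$ is closer than $n^{-5}$.

Take $f\in\mathcal F_k$ within $1$ of $Q_k(\omega^n_\theta)$. Use two hats to make it vanish at that pair. Its gain is now at least $-3$, so $yf>-2n$ at every point. Clip its values at the data to $[-2n,2n]$, and let $c$ be their linear interpolant on the convex hull of the data. The function $c$ is $4n^6$-Lipschitz.

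On this hull, call $g\in\mathcal F_{k+6}$ *admissible* if $g\ge c$ wherever $f\ge c$, and $g\le c$ wherever $f\le c$. At each data point, either $g=f$ or $yg\ge2n$. So an admissible $g$ has gain at least $Q_k-3$.

We claim that some admissible $g$ is $4n^6$-Lipschitz and meets $c$. If $f-c$ has no zero, the constant $\max c$ or $\min c$ works. Otherwise all admissible functions share a value with $c$, and by compactness one of them has the least Lipschitz constant $M$.

Suppose $M>4n^6$. On each maximal piece of slope $\pm M$, the difference $g-c$ is strictly monotone. Rotate the line of that piece to slope $\pm(M-\epsilon)$, about the point of the piece where $|g-c|$ is least. Move the knots to the new intersections of adjacent lines. For small $\epsilon$, each rotated line minus $c$ keeps its signs on its piece. Knots with $g=c$ do not move, and near the other knots the sign is kept by continuity. The result is admissible and has a smaller Lipschitz constant, a contradiction.

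Extend $g$ linearly. On $[-n,n]$ it is a network with $k+7$ units and weights at most $n^8$. Moving $\theta$ by $n^{-8}$ changes its gain by at most $4/n$. Apply this at $\theta'$ with $k=K-7$, and at $\theta$ with $k=K$. ∎

**Lemma S.2** (Gain on one piece). *Let $\omega$ be $\rho$-balanced with mean measure $\mu$, and let $w(u,y)$ be deterministic with $|w|\le1$. W.o.p., for all intervals $I$ and all monotone $t:I\to[-1,1]$,*

$$\Big|\sum_{\omega\cap I}wt-\int_Iwt\,d\mu\Big|\preceq1+\|t\|_I.\tag{7}$$

*Moreover, there is $G=\ell^{C_1}$ such that w.o.p., for all $I$ and all $f$ affine on $I$,*

$$L(f;\omega\cap I)\le G+16\rho^2\nu(I)-\|\tau\|_I^2/8.\tag{8}$$

*Proof.* Split $\mathbb R$ into $n$ intervals of unit $\nu$-mass. W.o.p. each holds at most $\ell^2$ points. Bernstein's inequality for unions of consecutive intervals then gives (7) for $t=1$.

For monotone $t\ge0$, write $t=\int_0^1\mathbf 1\{t>v\}\,dv$. Each set $\{t>v\}$ is an interval, and

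$$\int_0^1\sqrt{\nu(t>v)}\,dv\le\int_0^1\min(\sqrt n,\|t\|_I/v)\,dv\le1+\ell\|t\|_I.$$

For general $t$, treat the two signs separately.

Next, $\log(1+x)\le x-x^2/4$ on $(-1,1]$. Apply (7) to $\tau$ and to the two monotone parts of $\tau^2$. This bounds the gain by $2\rho\sqrt{\nu(I)}\|\tau\|_I-\|\tau\|_I^2/4+\tilde O(1+\|\tau\|_I)$, which implies (8). ∎

Two Poisson samples are *maximally coupled* if they share a Poisson process with the minimum of their intensities, and their remainders are independent of it and of each other. The next lemma says that such samples give nearly the same fit to noise.

**Lemma S.3** (Separation of signal and noise). *Let $\omega$ and $\omega'$ be $\rho$-balanced and maximally coupled, with signals $\chi$ and $\chi'$, where $\rho\le\sqrt\ell\,\theta_1$. W.o.p.:*

1. *$Q_{k+1}(\omega)-Q_k(\omega)\preceq1$ for all $k\ge K/2$.*
2. *$|[Q_K(\omega')-\chi']-[Q_K(\omega)-\chi]|\preceq e(\rho)$.*
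3. *For each $|\theta|\le\theta_1$, the first claim holds for $\omega_\theta^n$, and $|Q_K(\omega_\theta^n)-Q_K(\omega_\theta)|\preceq e(\theta)$.*

We refer to these claims as (i)–(iii).

*Proof.* Note that $n\rho^2\preceq K$.

(i) Among $k+1$ knots, some five consecutive ones span an interval of mass at most $10n/k$. Set the function to zero there, replacing these five knots by four. By (8), the loss is at most $4G+160n\rho^2/k\preceq1$.

(ii) By symmetry, a lower bound on $Q_K(\omega')$ suffices. Choose $f\in\mathcal F_K$, depending only on $\omega$, within $1$ of $Q_K(\omega)$. Summing (8) and (7) over its pieces gives $\|\tau\|_{\mathbb R}^2\preceq K$ and $\sum_\omega\tau^2\preceq K$. It also shows that, for deterministic $w=O(\rho)$, the sum of $w\tau$ over either sample is within $\tilde O(\rho K)$ of the corresponding integral.

Put $d=a_+-a_-$ and $d'=a_+'-a_-'$. By bounded variation, $d'-d$ has a deterministic piecewise linear interpolant $g$ with $O(K^{1/4})$ knots, $|g|\le4\rho$, and uniform error $O(\rho K^{-1/4})$.

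Given $\omega$, we obtain $\omega'$ by deleting each point independently with probability $(a_y-a_y')_+/(1+a_y)\le4\rho$, and adding Poisson points with intensity $(a_y'-a_y)_+\nu$. Conditional Bernstein inequalities and the preceding bounds give

$$\sum_{\rm added}\tau^2\preceq1+\rho K,\qquad\sum_{\rm added}y\tau-\sum_{\rm deleted}y\tau=\int\tau(d'-d)\,d\nu+\tilde O(1+\rho K).$$

In particular, only $\tilde O(1+\rho K)$ added points have $y\tau<-1/2$. Use hats to make $f+g$ vanish at these points, and call the result $\tilde f$. It has $K+\tilde O(e(\rho))$ knots. By (1), and since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$L(\tilde f;\omega')\ge L(f;\omega)+\sum_{\rm added}(y\tau-\tau^2)-\sum_{\rm deleted}y\tau+\sum_{\omega'}\big[\tfrac12g(y-\tau)-\tfrac18g^2\big].$$

The points with hats contribute zero on the left and a negative amount on the right. The last sum equals

$$\int\big(\tfrac12gd'-g\tau-\tfrac14g^2\big)d\nu+\tilde O\big(\rho\sqrt n+\rho K+\rho^2\sqrt{nK}+n\rho^3\big).$$

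Replacing $g$ by $d'-d$ in this integral costs $\tilde O(K^{-1/4}(\rho\sqrt{nK}+n\rho^2))$. All these errors are $\tilde O(e(\rho))$. The two integrals involving $\tau$ then cancel, and what remains is $\frac14\int(d'^2-d^2)\,d\nu=\chi'-\chi$. Remove the extra knots by (i).

(iii) The first statement follows by conditioning on $N_\pm=n$. For the second, we may fix values $N_\pm=n_\pm$ within $\ell\sqrt n$ of $n$. Apply (ii) to the intensities $(n_+p,n_-p_\theta)$ and $(np,np_\theta)$, with $\rho=O(|\theta|+\ell/\sqrt n)$. Their signals differ by $\tilde O(1+\sqrt n|\theta|)$. Now condition on the four label counts being equal to their means. This event has probability at least $cn^{-2}$, and it produces the required nested i.i.d. samples. ∎

### S.2 How the Network Fits Noise

The next lemma shows that no use of knots beats three-knot spikes to first order. The constant $1/3$ is essential for what follows.

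**Lemma S.4** (Three knots per spike). *Let $\omega$ be $\rho$-balanced, and let $I$ be an interval with $\nu(I)\le N$, where $1\le N\le n$ and $N\rho^2\le1$. There is an absolute $C_2$ such that w.o.p., for all $k$,*

$$Q_k(\omega\cap I)\le k\big(\tfrac13\log N+C_2\log\ell\big)+\ell^{C_2}.$$

*Proof.* The likelihood ratio of $\omega\cap I$ relative to the $0$-balanced law has second moment at most $\exp(2N\rho^2)\le\exp(2)$. By Cauchy–Schwarz, we may assume $\rho=0$. Given the locations, the labels are then independent fair signs.

Cut $I$ at the $2^{-j}$ and $1-2^{-j}$ quantiles of $p$, for $1\le j\le\lceil\log_2n\rceil$. The two tails hold $\tilde O(1)$ points. On each other part, $p$ varies by a factor of at most two, because $p$ composed with its quantile function is concave. The claimed bound can be summed over these $O(\ell)$ parts. We may thus assume that $p$ varies by a factor of at most two on $I$. We work on the event of Lemma S.2.

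*Active pieces.* Let $f$ have knots $t_1<\dots<t_k$ in $I$, and pieces $I_0,\dots,I_k$. Let $S_j$ be the least power of two that is at least $\max(\nu(I_j),1)$. Call $I_j$ *heavy* if $\|\tau\|_{I_j}^2>24G$. By (8), every piece gains at most $G$, and a heavy piece gains at most $-2G$. So the heavy pieces and their neighbors have nonpositive total gain.

For $0<j<k$, call $I_j$ *active* if its gain exceeds $1$ and neither it nor a neighbor is heavy. Then

$$L(f;\omega\cap I)\le2G+k+\sum_{j\text{ active}}L(f;\omega\cap I_j).\tag{9}$$

An affine function has at least half its maximal absolute value on a quarter of an interval. Hence

$$\sup_{I_j}|f|\le C\sqrt{G/S_j}\quad\text{if $I_j$ is not heavy and }S_j\ge\ell G.\tag{10}$$

Also, by (1) and (7), for any subinterval $U$ of a piece,

$$L(f;\omega\cap U)\preceq(1+\sqrt{\nu(U)})\sup_U|f|.\tag{11}$$

It follows that every active piece satisfies

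$$\min(S_{j-1},S_{j+1})\preceq S_j.\tag{12}$$

Indeed, suppose both neighbors were larger than $S_j$ by a sufficiently high power of $\ell$. Continuity of $f$ and (10) would bound $f$ at both ends of $I_j$, and (11) would make its gain at most $1$.

*Counting positions.* Let $x_j$ be the mass of $I$ to the left of $t_j$, and let $h_j=\max(S_{j-1},S_j)$. The *record* of $f$ consists of the $S_j$, the set of active indices, and the integers $\lfloor x_j/h_j\rfloor$. The first two items take at most $(C\ell)^{k+1}$ values. Fix them.

The first integer takes at most $N+1$ values. Given the $j$th, $x_{j+1}$ lies in a known interval of length $2h_j$. So the next integer takes at most $4\max(1,h_j/h_{j+1})$ values.

If $h_j<h_{j+1}$, then $h_{j+1}=S_{j+1}\le h_{j+2}$. Thus a rise of $h$ is never followed immediately by a fall. Among three consecutive steps, no rise can separate two falls. The three factors $\max(1,h_j/h_{j+1})$ therefore telescope to at most $2N$. The number of records is at most $(C\ell)^{k+1}(2N)^{k/3+2}$.

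By (12), an active piece has $\min(h_j,h_{j+1})\preceq S_j$. So the record confines it to a known interval of mass $\tilde O(S_j)$.

*Counting shapes.* For each active $j$, we construct a list of $\tilde O(1)$ functions that depends only on the record and the unlabeled locations. One of them will be supported in $I_j$ and lose at most $3$ relative to $f$ there. Let $C'$ be a large absolute constant.

Suppose $S_j\ge\ell^{C'}$. Round the endpoints of $I_j$ inward, in the mass coordinate, to multiples of $S_j\ell^{-C'}$. By (10) and (11), each end loses at most $1$. Then round the values of $f$ at the new endpoints to multiples of $\ell^{-C'}S_j^{-1/2}$. By (7) and (10), this changes both $\sum yf$ and $\sum\log\cosh(f/2)$ by at most $\ell^{C-C'}$, with $C$ independent of $C'$. There are $\tilde O(1)$ possible outcomes.

Suppose instead $S_j<\ell^{C'}$. The known interval holds $M\preceq1$ points, and there are at most $M^2$ choices for those in $I_j$. Clip $f$ to $[-\ell,\ell]$ and round its values at these points to multiples of $1/M$. This loses at most $2$. The outcome is determined by the position of the slope and intercept of $f$ in a planar arrangement of $O(\ell M^2)$ lines. Again there are $\tilde O(1)$ outcomes. If the known interval holds more points than (7) allows, let the list be empty.

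*Union bound.* Combine listed functions with disjoint supports, extending them by zero. For each $k$, we obtain at most $\exp(\frac k3\log N+Ck\log\ell+C\ell)$ functions $g$. Each satisfies $\mathbb E[\exp L(g;\omega)\mid\text{locations}]=1$ by (1). The probability that some gain exceeds the logarithm of this count by $k+\ell^2$ is at most $\exp(-k-\ell^2)$. Sum over $k$ and use (9). ∎

Define

$$\lambda_\pm=\tfrac13\log(n/K)\pm C_3\log\ell,\qquad C_3=2C_2+2,\qquad\mathcal L=n^{-2}\mathbb Z\cap[\lambda_-,\lambda_+].$$

We now make spikes precise. For $\lambda\in[\lambda_-,\lambda_+]$, let $R=\lceil(3\lambda+2)/\log2\rceil\asymp\ell$. Fill $[0,\ell^{-2}]$ with $M\asymp n/\ell^3$ consecutive cells of length $R/(2np(0))$. A cell is a *$\lambda$-spike* if it holds exactly $R$ actual points and no simulated point. A hat on such a cell, with height tending to infinity, earns a penalized gain of $R\log2-3\lambda\ge2$.

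In an $r_n$-balanced sample, each label count in a cell has mean $\frac R2(1+O(\ell^{-2}))$. The two defining events thus have probabilities $(1+o(1))\pi$ and $(1+o(1))\gamma$, where

$$\pi=e^{-R/2}(R/2)^R/R!\le(\sqrt e/2)^R,\qquad\gamma=e^{-R/2}.$$

Both are at most $n^{-c}$. By Stirling's formula, the expected number of spikes is

$$(1+o(1))M\pi\gamma\asymp n\,e^{-3\lambda}\ell^{-7/2}.\tag{13}$$

**Lemma S.5** (Concentration and duality). *Let $\omega$ be $r_n$-balanced.*

*(i) Let $I$ be an interval, $K_I=1+K\nu(I)/n$, and $\lambda\in[\lambda_--1,\lambda_+]$. W.o.p.,*
$$F_\lambda(\omega\cap I)\preceq K_I,\qquad|F_\lambda(\omega\cap I)-\mathbb EF_\lambda(\omega\cap I)|\preceq\sqrt{K_I}.$$

*(ii) W.o.p.,*
$$Q_K(\omega)=\min_{\lambda\in\mathcal L}[\lambda K+F_\lambda(\omega)]+\tilde O(1)=\tfrac K3\log(n/K)+O(K\log\ell).$$

*Proof.* (i) Bisect $I$ by mass until each part has mass at most $N=\ell^{-3C_2}\exp(3\lambda_--3)$. There are $\tilde O(K_I)$ final parts. By Lemma S.4, w.o.p. each has $F_\lambda\le\ell^{C_2}$. By (2), $F_\lambda(\omega\cap I)$ is the sum of these values minus one term in $[0,2\lambda]$ for each bisection. This gives the first bound.

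The final values are independent, and so are the terms at each of the $O(\ell)$ levels of bisection. Truncate the final values at $\ell^{C_2}$ and apply Hoeffding's inequality level by level. This gives the second bound.

(ii) Let $\lambda^*$ minimize the convex function $\Phi(\lambda)=\lambda K+F_\lambda(\omega)$ on $[0,\infty)$. Split $\mathbb R$ into $\lceil K\ell^{-C_2}\rceil$ intervals of equal mass. Lemma S.4 with $N=\ell^{C_2}n/K$ gives $F_{\lambda_+-2}\le2K$ w.o.p. Hence $\Phi(\lambda^*)\le\lambda_+K$, so $\lambda^*\le\lambda_+$ and $F_{\lambda^*}\le\ell K$.

By (13) and Chernoff's bound, w.o.p. there are more than $\ell K$ $\lambda_-$-spikes. Thus $F_{\lambda_-}>\ell K$. This gives $\lambda^*>\lambda_-$ and $\Phi(\lambda^*)\ge\lambda_-K$.

Since $\lambda^*$ is an interior minimizer, $Q_k-\lambda^*k$ has maximizers $k_1\le K\le k_2$. Choose $f_1$ and $f_2$ with $k_1$ and $k_2$ knots, possibly redundant, within $1$ of $Q_{k_1}$ and $Q_{k_2}$. We may take all their knots distinct.

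Count the knots of $f_2$ to the left of $x$ plus those of $f_1$ to the right of $x$. As $x$ increases, this count moves from $k_1$ to $k_2$ in unit steps, so it equals $K$ somewhere. Exchange the right halves of $f_1$ and $f_2$ there. The two splices have at most $K+2$ and $k_1+k_2-K+2$ knots.

Their gains add up to at least $2F_{\lambda^*}+\lambda^*(k_1+k_2)-2$. The second gain is at most $F_{\lambda^*}+\lambda^*(k_1+k_2-K+2)$. Therefore

$$Q_{K+2}\ge\Phi(\lambda^*)-2\lambda^*-2.$$

Also $Q_K\le\Phi(\lambda)$ for every $\lambda\ge0$. Lemma S.3(i) finishes the proof, because $\Phi$ is $(K+|\omega|)$-Lipschitz. ∎

The next lemma shows that the fitted noise changes with $\theta$, although the shocks are common.

**Lemma S.6** (Decorrelation). *There is an absolute $C_4$ with the following property. Consider only $|\theta|,|\theta'|\le r_n/4$ and $\lambda,\lambda'\in\mathcal L$. For each $(\theta',\lambda')$, the set*

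$$\big\{\theta:\operatorname{Var}\big(F_\lambda(\omega_\theta)-F_{\lambda'}(\omega_{\theta'})\big)\le K\ell^{-C_4}\text{ for some }\lambda\big\}$$

*has no $(\ell^2/n)$-separated subset with more than $\ell^{C_4}$ points.*

*Proof.* Let $Y_\theta$ count the $\lambda_+$-spikes of $\omega_\theta$, and put $v=M\pi\gamma$. By (13), $K\preceq v$. Distinct cells are independent, so $\operatorname{Var}Y_\theta\le2v$.

Let $|\theta-\theta''|\ge\ell^2/n$, which exceeds the length of a cell. A given cell is a spike at both values with probability $O(\pi\gamma^2)$. For two distinct cells, the spike events at $\theta$ and $\theta''$ are independent unless they involve overlapping intervals of shocks. Each cell has at most two such partners, and the joint probability is then $O(\pi^2\gamma)$. Hence

$$\operatorname{Cov}(Y_\theta,Y_{\theta''})\le Cvn^{-c}.\tag{14}$$

We next show that $F=F_\lambda(\omega_\theta)$ is correlated with $Y_\theta$. Let $f$, with $k$ knots, attain $F$ to within $1/2$. Then $k\le F_{\lambda-1}(\omega_\theta)+1\preceq K$ w.o.p. By Lemma S.2, $\sum_{\omega_\theta}\tau^2\preceq K$. So $\mathbb E\sum_{\omega_\theta}|\tau|\preceq\sqrt{nK}$, and this expectation is $o(M)$.

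For a cell $U$, let $E_U$ be its spike event, and let $F^U$ be the value of $F$ after $U$ is emptied. Then $F^U$ is independent of $E_U$. On $E_U$ we have $F\ge F^U+2$, and always $F\le F^U+\frac12+\sum_{\omega_\theta\cap U}|\tau|$. Therefore, for large $n$,

$$\operatorname{Cov}(F,Y_\theta)\ge\sum_U\Pr(E_U)\Big(\tfrac32-\mathbb E\sum_{\omega_\theta\cap U}|\tau|\Big)\ge v.$$

Write $F'=F_{\lambda'}(\omega_{\theta'})$, and take $C_4$ so large that $K\ell^{-C_4}\le v/8$. By Cauchy–Schwarz, every $\theta$ in the stated set has $\operatorname{Cov}(F',Y_\theta)\ge v/2$. Take $J$ separated points of the set, with $J\le\ell^{C_4}+1$. By (14), the sum of their spike counts has variance at most $3Jv$. Thus $Jv/2\le\sqrt{3Jv\operatorname{Var}F'}$.

Lemma S.5(i) now gives $J\le12\operatorname{Var}F'/v\preceq1$, with an exponent that does not depend on $C_4$. Take $C_4$ larger than that exponent. ∎

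### S.3 Isolation of the Minimum

The last lemma bounds the probability of near ties. Belloni, Fang, and Shen (2024) give such bounds for Gaussian vectors. We need a version for bounded sums that uses only the variances of differences. The proof adapts approximate integration by parts for Gibbs measures from spin glass theory (Carmona and Hu, 2006; see also Chatterjee, 2014).

**Lemma S.7** (Near ties). *Let $H=\mathbb EH+\sum_{b=1}^Bh_b$ be a random vector indexed by a finite set $\mathcal I$. Suppose the $h_b$ are independent, centered, and bounded by $T$ in each coordinate. Partition $\mathcal I$ into nonempty sets $\mathcal I_1,\dots,\mathcal I_B$, and put $m_s=\min_{\mathcal I_s}H$. Suppose that, for each $i$, at most $J$ of these sets contain a $j$ with $\operatorname{Var}(H_i-H_j)<\delta^2$. Then, with $q=1+\log|\mathcal I|$ and an absolute $C$, for every $\eta\ge0$,*

$$B^{-2}\sum_{s,t}\Pr(|m_s-m_t|\le\eta)\le\frac JB+\frac{C(\eta+Tq)\,T\sqrt{Bq}}{\delta^2}.$$

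*Proof.* Let $\langle\cdot\rangle$ average over independent indices $i,j$ drawn with weights proportional to $\exp(-H/T)$. Put $V_{ij}=\operatorname{Var}(H_i-H_j)$. We first show that, whatever $\mathbb EH$ is,

$$\mathbb E\langle V_{ij}\rangle\le CT^2\sqrt{Bq}.\tag{15}$$

Let $h_b'$ be an independent copy of $h_b$, and put $\xi=h_b'-h_b$. Let $\langle\cdot\rangle_x$ be the average for $H+x\xi$. By exchangeability, $\mathbb E\langle\xi\rangle_1=-\mathbb E\langle\xi\rangle_0=\mathbb E\langle h_b\rangle$. Differentiating in $x$ gives

$$-2\,\mathbb E\langle h_b\rangle=\frac1{2T}\int_0^1\mathbb E\langle(\xi_i-\xi_j)^2\rangle_x\,dx\ge\frac{e^{-8}}{2T}\,\mathbb E\big\langle\operatorname{Var}(h_{b,i}-h_{b,j})\big\rangle.$$

For the inequality, $|\xi|\le2T$ shows that each normalized weight is at least $e^{-4}$ times its value at $x=0$, and we then integrate out $h_b'$. Sum over $b$ and use the sub-Gaussian maximal inequality $\mathbb E\max_i|H_i-\mathbb EH_i|\le T\sqrt{2Bq}$. This proves (15).

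Now draw $i$ from $\mathcal I_s$ with weights proportional to $\exp(-H/T)$. Let $\zeta_{st}$ be the probability, given $H$, that $V_{ij}\ge\delta^2$ for all $j\in\mathcal I_t$. Then $\zeta_{ss}=0$ and $\sum_t(1-\zeta_{st})\le J$.

For $s\ne t$, apply (15) on $\mathcal I_s\cup\mathcal I_t$ after adding a constant $z$ to $H$ on $\mathcal I_t$. The total weight of $\mathcal I_s$ is $\Lambda((z-z^*)/T)$, where $z^*$ does not depend on $z$ and $|z^*|\le|m_s-m_t|+T\log|\mathcal I|$. Since $\Lambda'=\Lambda(1-\Lambda)$,

$$\delta^2\,\mathbb E\big[\zeta_{st}\Lambda'((z-z^*)/T)\big]\le CT^2\sqrt{Bq}.$$

Integrate over $|z|\le\eta+Tq$. When $|m_s-m_t|\le\eta$, this range contains $[z^*-T,z^*+T]$, so the integral of $\Lambda'((z-z^*)/T)$ is at least $T/3$. Hence

$$\Pr(|m_s-m_t|\le\eta)\le\mathbb E(1-\zeta_{st})+C(\eta+Tq)\,T\sqrt{Bq}/\delta^2.$$

This holds trivially for $s=t$ as well. Average over $s$ and $t$. ∎
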